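# Training Well-Conditioned Models on Convex Losses: The Condition Number Is in the Exponent for Every Black-Box Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex loss composed with a model whose tangent kernel is uniformly well conditioned has no spurious stationary points. Yet the known guarantees for a general convex loss carry the condition number $\kappa$ of the Jacobian in the *exponent* of the precision $\varepsilon$. We prove that no optimizer with black-box access to the objective avoids this, even if it is randomized, uses derivatives of any order, and starts at constant distance from a global minimizer. For every $\kappa>\sqrt3$, we determine the exact exponent of the distance it must travel, which is $\varepsilon^{-(\kappa-1)^2/(4\kappa)+o(1)}$. It also needs $\Omega(\varepsilon^{-\kappa/2+2/\pi})$ exact queries, or $\Omega(\varepsilon^{-\kappa-1+4/\pi})$ noisy gradients. Gradient descent and mini-batch SGD match these two exponents up to additive constants smaller than one and two. In contrast, for smooth models and losses, a penalty on the model *outputs* gives time $O(1/\varepsilon)$ and distance $O(\log(1/\varepsilon))$ for every $\kappa$.

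## 1. Introduction

A leading explanation for the success of gradient methods on over-parameterized models is *uniform conditioning*: the tangent kernel (Jacot et al., 2018) may move during training, but its eigenvalues stay in a fixed interval. For the square loss, this gives linear convergence at a cost polynomial in the condition number (Liu et al., 2022). Scaman, Malherbe and Dos Santos (2022) extended the explanation to every convex loss through their Separable-Łojasiewicz\* condition. Their bounds have an unusual form. Gradient descent (GD) takes time $\varepsilon^{-1-2\kappa}$, SGD takes time $\varepsilon^{-4-4\kappa}$, and the model must be controlled on a ball of radius $\varepsilon^{-\kappa}$. They asked whether their rates are optimal.

There is good reason to expect much better. A minimizer lies at constant distance from the initialization, and the bounds deteriorate only because the iterates might drift away from it. Weight decay, projection, restarts or second-order information might prevent this drift and restore a complexity polynomial in $\kappa$ and $1/\varepsilon$. We show that none of them can. Our contributions, summarized in Table 1, are the following.

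1. We determine the exact exponent of the radius that black-box training requires. The lower bound holds against exponentially many queries.
2. We prove that the minimax time exponent is $\kappa/2+O(1)$ with exact gradients and $\kappa+O(1)$ with noisy gradients. In particular, no bound $C(\kappa)\,\varepsilon^{-O(1)}$ is possible.
3. We separate regularization of the parameters from regularization of the outputs by an arbitrarily large power of $1/\varepsilon$.
4. We give a general tool for such lower bounds. It turns a model that is well conditioned only along the loss gradient into a uniformly conditioned model, without changing what an optimizer sees.

*Table 1. Exponents of $1/\varepsilon$, up to an arbitrarily small slack. Lower bounds hold for all black-box algorithms when $\kappa>\sqrt3$. "Regular" means that the model and the loss are each smooth (Assumption 3.3).*

| | Scaman et al. | GD / SGD | Lower bound | Lower bound (regular) | Output penalty (regular) |
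|---|---|---|---|---|---|
| Radius | $\kappa$ | $\frac{(\kappa-1)^2}{4\kappa}$ | $\frac{(\kappa-1)^2}{4\kappa}$ | $\frac{(\kappa-1)^2}{4\kappa}$ | $0$ |
| Time (exact) | $2\kappa+1$ | $\frac\kappa2+\frac1{2\kappa}$ | $\frac\kappa2-\frac2\pi$ | $\frac\kappa4+\frac1{4\kappa}$ | $1$ |
| Time (noisy) | $4\kappa+4$ | $\kappa+1+\frac1\kappa$ | $\kappa+1-\frac4\pi$ | $\frac\kappa2+1+\frac1{2\kappa}$ | not studied |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 describes the hard problems. Proofs are given in Appendix A.

## 2. Related Works

Two lines of work are close to ours.

**Non-Convex Optimization.** Nesterov and Polyak (2006) and Fatkhullin et al. (2024) study functions that become convex after a change of variables. Without strong convexity, their bounds are polynomial in the conditioning but involve the size of a sublevel set or of the domain. Our results show that, for over-parameterized models, this size cannot be replaced by the initial distance to a minimizer, as it can in convex optimization. Barakat et al. (2026) prove a regret lower bound for online gradient descent on hidden convex losses, which concerns one algorithm. Yue et al. (2023) and Masiha et al. (2026) prove lower bounds under Łojasiewicz inequalities. There the exponent is set by the assumed inequality, and no factorization through a convex loss and a well-conditioned model is required.

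We use several standard devices: smoothed maxima (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015), random rotations of chains (Woodworth & Srebro, 2016; Carmon et al., 2020), and gradients revealed with small probability (Arjevani et al., 2023).

**Over-Parameterized Models.** Liu et al. (2022) and Scaman et al. (2022) prove upper bounds under uniform conditioning. Robin et al. (2022) observe that such proofs only need the Rayleigh quotient of the kernel at the loss gradient. Our Lemma 5.2 is a converse to that observation. We know of no earlier lower bound in this setting whose exponent grows with the condition number.

## 3. Non-Convex Optimization Setup

We minimize $f=\ell\circ g$ starting from $\theta_0=0$. The model $g:\mathbb R^d\to\mathbb R^m$ collects all outputs on the training set, and $\ell:\mathbb R^m\to\mathbb R_+$ is the loss. A map is *$M$-smooth* if its derivative is $M$-Lipschitz in operator norm.

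**Assumption 3.1** (Uniform conditioning). The model is $C^1$, and its kernel $K(\theta)=Dg(\theta)Dg(\theta)^\top$ satisfies $I\preceq K(\theta)\preceq\kappa^2I$ for all $\theta\in\mathbb R^d$.

Only the ratio of the two bounds matters, since the outputs can be rescaled. The constant called $\kappa$ by Scaman et al. is an upper bound on this ratio of singular values. The two definitions agree for one sample with vector output.

**Assumption 3.2** (Convex loss and nearby minimizer). The loss is convex and differentiable, $f$ is $M$-smooth, and $f(\theta^\star)=0$ for some $\|\theta^\star\|\le M$.

**Assumption 3.3** (Regularity). The model is $M$-smooth, and the loss is $M$-Lipschitz and $M$-smooth.

Let $\mathcal P(\kappa,M)$ be the class of problems, in all dimensions, that satisfy the first two assumptions. Let $\mathcal P_{\rm reg}(\kappa,M)$ be the subclass that satisfies all three. Problems in this subclass meet Assumptions 5.2–5.4 of Scaman et al. on the whole space.

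**Definition 3.4** (Black-box algorithms). A black-box algorithm is a randomized rule that chooses each query $\theta$ from the previous answers. An *exact* oracle returns the germ of $f$ at $\theta$, and hence its value and all existing derivatives. A *noisy* oracle returns a fresh random vector with mean $\nabla f(\theta)$ and variance at most $\sigma^2$. The output counts as a query, and $\mathcal T_\varepsilon$ is the index of the first query with $f(\theta)\le\varepsilon$. The algorithm is *$R$-confined* if all its queries have norm at most $R$.

This covers momentum, adaptive, quasi-Newton and Newton methods, with any penalty or constraint on $\theta$. It does not cover methods that access $g$ itself, such as Gauss–Newton.

*Remark 3.5.* In our lower bounds $R$ is arbitrary, for instance $e^{1/\varepsilon}$. It affects the dimension of the hard problem but not $M$. Confinement can be dropped if conditioning is only required on an arbitrarily large ball, as in Scaman et al. To see this, precompose $g$ with a smooth 1-Lipschitz map into $\mathcal B(0,R)$ that is the identity on $\mathcal B(0,R/2)$. Each query is then simulated by one confined query.

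**Notations.** We write
$$a_\kappa=\frac{(\kappa-1)^2}{4\kappa},\qquad\text{so that}\qquad 1+2a_\kappa=\frac{\kappa+\kappa^{-1}}2 .$$
The *singular values* of a model are the square roots of the eigenvalues of its kernel, at all points. The vector $y_{\le j}$ is $y$ with the coordinates after $j$ set to zero, and $y_{\ge j}$ is defined similarly. We fix a smoothed hinge $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[1,\infty)$ and $0\le\phi''\le2$. Note that $\phi(x)\ge x-1$.

## 4. Theoretical Analysis of Black-Box Training

### 4.1. The Radius

**Theorem 4.1.** *Let $\kappa>\sqrt3$ and $0<a<a_\kappa$. There are $M,c_0>0$ with the following property. For every $R\ge1$ there is $c_R>0$ such that, in every large enough dimension $d$, some distribution over $\mathcal P_{\rm reg}(\kappa,M)$ defeats all $R$-confined algorithms: with probability at least $0.9$, each of the first $e^{c_Rd}$ exact queries satisfies*
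$$f(\theta)\ge c_0(1+\|\theta\|)^{-1/a}.$$

Every $\varepsilon$-solution that the algorithm finds therefore has norm $\Omega(\varepsilon^{-a})$, although an exact solution of norm $O(1)$ exists. The loss in this theorem is a weighted smoothed hinge loss with one scalar output per sample.

### 4.2. The Time

A long distance does not by itself imply a long time, because an algorithm can jump. Our main result rules this out.

**Theorem 4.2.** *Let $\kappa>\sqrt3$ and $\sigma>0$. Consider either*

1. *the class $\mathcal P(\kappa,M)$ with $\alpha=\kappa/2-2/\pi$, or*
2. *the class $\mathcal P_{\rm reg}(\kappa,M)$ with any $0<\alpha<(\kappa+\kappa^{-1})/4$.*

*There are $M,c_0,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $R\ge1$, some distribution over the class has the following property. Every $R$-confined algorithm satisfies, with probability at least $0.9$,*
$$\mathcal T_\varepsilon\ge c_0\,\varepsilon^{-\alpha}\ \text{ with the exact oracle},\qquad \mathcal T_\varepsilon\ge c_0\,\sigma^2\varepsilon^{-1-2\alpha}\ \text{ with a suitable noisy oracle}.$$

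### 4.3. Convergence Rates of GD and SGD

To measure the sharpness of these bounds, we refine the analysis of Scaman et al. As in their proof, and in the analysis of greedy algorithms by DeVore and Temlyakov (1996), we trade the growth of a distance against the decrease of the error.

**Proposition 4.3.** *Let $\kappa\ge1$ and $a>a_\kappa$. On $\mathcal P(\kappa,M)$, GD with a suitable constant step reaches precision $\varepsilon$ in $O(\varepsilon^{-1-2a})$ steps, within radius $O(\varepsilon^{-a})$. With probability at least $0.9$, mini-batch SGD does the same using $O(\varepsilon^{-1-2a}+\sigma^2\varepsilon^{-3-4a})$ noisy gradients. The constants depend only on $\kappa$, $M$ and $a$.*

The radius exponent is thus exactly $a_\kappa$, and unregularized GD attains it. For the time on $\mathcal P(\kappa,M)$, the gap between the exponents is $2/\pi+1/(2\kappa)<1$ with exact gradients, and twice that with noisy ones. For a kernel of condition number $100$, the optimal exponent with exact gradients lies between $4.36$ and $5.05$. The bound of Scaman et al. is $21$.

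### 4.4. Regularizing the Outputs

The obstruction disappears if the algorithm may use the outputs. The next result combines the halving reduction of Allen-Zhu and Hazan (2016) with the Polyak-Łojasiewicz argument of Liu et al. (2022).

**Proposition 4.4.** *On $\mathcal P_{\rm reg}(\kappa,M)$, GD on $f(\theta)+\frac\lambda2\|g(\theta)-g(0)\|^2$, with $\lambda$ halved in stages, reaches $f\le\varepsilon$ in $\mathrm{poly}(\kappa,M)/\varepsilon$ steps. Its iterates stay within radius $\mathrm{poly}(\kappa,M)\log(2+1/\varepsilon)$.*

On the same class, any penalty on the parameters, combined with any black-box optimizer, needs $\Omega(\varepsilon^{-\kappa/4})$ steps by Theorem 4.2.

## 5. Construction of the Hard Problems

Throughout this section, $c\in(0,\sqrt3/2]$ and $s=\sqrt{1-c^2}\ge1/2$.

### 5.1. Hiding the Over-Parameterization

**Definition 5.1** (Aligned pair). Let $m\ge2$, $A\ge1$ and $\ell\in C^3(\mathbb R^m)$. Let $h:\mathbb R^{d_0}\to\mathbb R^m$ be 1-Lipschitz and $A$-smooth, and let $\mathcal X\subset\mathbb R^{d_0}$ be nonempty, closed and convex. The pair $(\ell,h)$ is *$(c,A)$-aligned on $\mathcal X$* if, for every $x$ within distance $1$ of $\mathcal X$, the vector $p(x)=\nabla\ell(h(x))$ is nonzero and
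$$\|Dh(x)^\top p(x)\|\ge c\,\|p(x)\|,\tag{1}$$
$$\|D^2\ell(z)\|,\ \|D^3\ell(z)\|\le A\,\|p(x)\|\quad\text{whenever }\|z-h(x)\|\le1.\tag{2}$$

The model $h$ may be very degenerate. For example, it may be a curve.

**Lemma 5.2** (Hiding lemma). *Let $(\ell,h)$ be $(c,A)$-aligned on $\mathcal X$, and let $\delta>0$. There are $\tau,C>0$, depending only on $A$ and $\delta$, and a $C$-smooth model $g:\mathbb R^{d_0}\times\mathbb R^m\to\mathbb R^m$ such that:*

- *(a) $\ell(g(x,w))=\ell(h(x))$ if $x\in\mathcal X$ and $\|w\|\le\tau$;*
- *(b) $g(x,w)=h(x)+w/\sqrt2$ if $\|w\|\ge1$;*
- *(c) the singular values of $g$ are within $\delta$ of $[\sqrt{1-s},\sqrt2]$, and within $\delta$ of $[\sqrt{1-s},\sqrt{1+s}]$ if $d_0=1$.*

The new parameters $w$ make the model uniformly conditioned and give access to every output. After a random embedding in high dimension, however, an algorithm never leaves the tube $\|w\|\le\tau$, in which they do not affect the objective.

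### 5.2. A Model That Leads Away from Its Minimizer

We first apply the lemma to a curve along which a hinge loss decreases while the outputs diverge. The samples are fitted in order of decreasing weight, and fitting each one amplifies the errors on the lighter ones.

**Proposition 5.3.** *Let $a,\delta>0$ with $1+2a<1/c$. There are $C,\tau>0$ such that, for every $R\ge1$, there are $m$, a loss $\ell_1:\mathbb R^m\to\mathbb R_+$ and a model $g_1:\mathbb R\times\mathbb R^m\to\mathbb R^m$ with the following properties, where $f_1=\ell_1\circ g_1$.*

- *(a) The loss is convex, $C$-Lipschitz and $C$-smooth. The model is $C$-smooth, with singular values within $\delta$ of $[\sqrt{1-s},\sqrt{1+s}]$.*
- *(b) $f_1(0,w^\star)=0$ for some $\|w^\star\|\le C$.*
- *(c) If $|t|\le R+1$ and $\|w\|\le\tau$, then $f_1(t,w)=f_1(t,0)\ge C^{-1}(1+t_+)^{-1/a}$.*

### 5.3. A Long Chain with a Short Solution

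Next we need a problem that reveals one coordinate per query, but whose loss can be lowered by a short displacement of the outputs.

**Proposition 5.4.** *Let $\delta>0$ and $\gamma\in(0,1/2]$ with $\sin(\pi\gamma)>c$. There is $C>0$ such that, for every $N\ge2$, there are $\tau_N>0$, a function $\ell_2:\mathbb R^N\to\mathbb R$ and a model $g_2:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ with the following properties, where $f_2=\ell_2\circ g_2$.*

- *(a) The function $\ell_2$ is convex, $C$-Lipschitz and $C$-smooth. The model is $C$-smooth, with singular values within $\delta$ of $[\sqrt{1-s},\sqrt2]$. Moreover $f_2(0,0)\le0$.*
- *(b) Some $v$ with $1\le\|v\|\le CN^\gamma$ satisfies $\ell_2(z-uv)=\ell_2(z)+u$ for all $z$ and all $u\in\mathbb R$.*
- *(c) Let $1\le j\le N$. If $\|w'\|<\tau_N$ and $|y_i|<\tau_N$ for all $i\ge j$, then $f_2(y,w')=f_2(y_{\le j},0)\ge-CN$.*

*If $\gamma=1/2$, one can take $g_2(y,w')=y$.*

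The case $\gamma=1/2$ is the classical convex chain. For smaller $\gamma$, we build the loss from a fractional integration kernel and hide the long-range part of its gradient. An argument from prediction theory (Helson & Szegő, 1960) shows that a fraction $\sin(\pi\gamma)$ of the gradient stays visible, so Lemma 5.2 applies again.

### 5.4. Coupling the Two Models

Finally, we let the position $t$ in the first model shift the outputs of the second along $-v$. At $t=0$ the chain is already solved, so the nearby minimizer survives. To make $f_1\le\varepsilon$, however, the algorithm must reach $t\gtrsim\varepsilon^{-a}$. It must then solve a chain of length about $\varepsilon^{-(1+2a)/(1+2\gamma)}$.

## 6. Conclusion

Uniform conditioning, a convex loss and a nearby minimizer together guarantee convergence. They do not make black-box training polynomial in $\kappa$ and $1/\varepsilon$. The linear growth of the exponents found by Scaman et al. is intrinsic, with optimal slopes $1/4$, $1/2$ and $1$ for the radius, the exact time and the noisy time. Better guarantees must use more about the loss or the architecture, or access the outputs. Our hard models are high-dimensional smooth maps, and we make no claim about standard architectures.

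Three questions remain open: (1) closing the additive gap in the time exponents, and the factor of two for regular problems; (2) the range $1<\kappa\le\sqrt3$; and (3) whether the noisy lower bound, proved here for bounded variance, persists under isotropic sub-Gaussian noise.

## References

Allen-Zhu, Z. and Hazan, E. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., and Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

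Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

DeVore, R. A. and Temlyakov, V. N. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Helson, H. and Szegő, G. A problem in prediction theory. *Annali di Matematica Pura ed Applicata*, 1960.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Liu, C., Zhu, L., and Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 2022.

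Masiha, S., Kiyavash, N., and Thiran, P. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

Robin, D. A. R., Scaman, K., and Lelarge, M. Convergence beyond the over-parameterized regime using Rayleigh quotients. *NeurIPS*, 2022.

Scaman, K., Malherbe, C., and Dos Santos, L. Convergence rates of non-convex stochastic gradient descent under a generic Łojasiewicz condition and local smoothness. *ICML*, 2022.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Yue, P., Fang, C., and Lin, Z. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

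## A. Proofs

The constant $C$ may change from line to line. It never depends on $\varepsilon$, $R$, $N$ or any dimension.

We use a slowly varying cutoff. For $r\in(0,1)$, let $\tau=re^{-2/r}$ and $\chi(\rho)=\phi'\big(\tfrac r2\log(\rho/\tau)\big)$, with $\chi(0)=0$. Then $\chi$ is smooth and non-decreasing, and
$$\chi=0\text{ on }[0,\tau],\qquad\chi=1\text{ on }[r,\infty),\qquad\rho\,\chi'(\rho)\le r.\tag{3}$$
If $\rho(\cdot)$ is the distance to a closed convex set, then $\rho$ is 1-Lipschitz and $\rho^2$ is 2-smooth. Hence $\chi\circ\rho$ is Lipschitz and smooth, with constants depending only on $r$.

### A.1. Proofs of the constructions

**Proof of Lemma 5.2.**

*Step 1: following the level sets.* Where $\nabla\ell(z)\neq0$, let $n(z)=\nabla\ell(z)/\|\nabla\ell(z)\|$ and $P(z)=I-n(z)n(z)^\top$. Define
$$E(z,w,\lambda)=\ell\big(z+P(z)w+\lambda n(z)\big)-\ell(z).$$
Fix $z_0=h(x)$ with $x$ within distance $1$ of $\mathcal X$. Dividing $\ell$ by $\|\nabla\ell(z_0)\|$ changes neither $n$ nor the zeros of $E$, so assume that this norm is $1$.

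By (2), there is $r_0=r_0(A)$ such that the following holds when $\|z-z_0\|,\|w\|,|\lambda|\le r_0$. The first two derivatives of $n$, $P$ and $E$ are bounded in terms of $A$, and $\partial_\lambda E\ge1/2$. Moreover $|E(z,w,0)|\le A\|w\|^2/2$, because $P(z)w\perp\nabla\ell(z)$.

Hence, for $\|w\|\le r_1(A)$, the equation $E=0$ has a unique root $\lambda(z,w)\in(-r_0,r_0)$, and $|\lambda|\le A\|w\|^2$. By uniqueness, the root does not depend on $z_0$. By the implicit function theorem, it is $C^2$, with first two derivatives bounded in terms of $A$. Its derivative vanishes at $w=0$, so $\|D\lambda\|\le C(A)\|w\|$.

*Step 2: the model.* Take $r<\min(r_1,1)/2$ in (3). Let $\rho\ge\|w\|$ be the distance from $(x,w)$ to $\mathcal X\times\{0\}$, and let $\vartheta=\frac\pi4\chi(\rho)$. For $\rho<2r$, set
$$g(x,w)=h(x)+\cos\vartheta\,Pw+\sin\vartheta\,(I-P)w+\cos(2\vartheta)\,\lambda\,n,$$
where $P$, $n$ and $\lambda$ are evaluated at $z=h(x)$. For $r\le\rho<2r$ this equals $h(x)+w/\sqrt2$, and we extend $g$ by that formula. The result is smooth, with a constant depending only on $A$ and $r$, and it satisfies (b). If $x\in\mathcal X$ and $\|w\|\le\tau$, then $\vartheta=0$, and (a) follows from the definition of $\lambda$.

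*Step 3: conditioning.* Let $H=Dh(x)$ and
$$J=\big[\,H,\ \ \cos\vartheta\,P+\sin\vartheta\,(I-P)\,\big].$$
Where $\rho\ge r$, we have $Dg=J=[H,I/\sqrt2]$. Where $\rho<r$, the remaining terms of $Dg$ are of two kinds. Those from differentiating $P$, $n$ and $\lambda$ are at most $C(A)\|w\|$. Those from differentiating $\vartheta$ are at most $C(A)\|w\|\chi'(\rho)$. By (3), both are at most $C(A)r$. We choose $r$ so that $\|Dg-J\|\le\delta$.

It remains to bound the spectrum of
$$JJ^\top=\cos(2\vartheta)\,(HH^\top+P)+(1-\cos2\vartheta)\,(HH^\top+I/2).$$
This is a convex combination, so we treat the two matrices separately. The second has spectrum in $[1/2,3/2]\subset[1-s,1+s]$. The first is at most $2I$.

Let $b=HH^\top n/\|H^\top n\|$. Then $HH^\top\succeq bb^\top$, with equality if $d_0=1$. Also $\|b\|\le1$, and $\langle b,n\rangle\ge c$ by (1). Write $b=b_1n+b_2e$ with $e\perp n$ a unit vector, so that $b_1\ge c$ and $|b_2|\le s$.

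The matrix $bb^\top+P$ is the identity on the orthogonal complement of $\mathrm{span}(n,e)$. On that plane it equals $bb^\top+ee^\top$, whose eigenvalues are those of the Gram matrix of $(b,e)$. The larger is at most $1+|b_2|\le1+s$. Their product is $b_1^2\ge1-s^2$, so the smaller is at least $1-s$. This proves (c). ∎

**Proof of Proposition 5.3.**

*Step 1: the loss and the curve.* Let $b=1+1/a$, so that $\frac{b-1}{b+1}=\frac1{1+2a}>c$. Define
$$\Psi(x)=e^{-x}-e^{-bx},\qquad\psi(x)=\Psi(x)-\Psi'(x)=2e^{-x}-(1+b)e^{-bx}.$$
The function $\Psi$ is positive on $(0,\infty)$, and negative and increasing on $(-\infty,0)$. The function $\psi$ is negative exactly when $x<x_0$, where $x_0=\frac{\log((1+b)/2)}{b-1}\in(0,\frac12)$.

Let $\Delta\in(0,x_0)$ be a mesh, to be fixed in Step 2. Choose $\Lambda$ so that $\Lambda\Psi\ge2$ on $[\Delta,1/\Delta]$ and $\Lambda\Psi\le-3$ on $(-\infty,-\Delta]$. Given $S>0$, take $m$ with $m\Delta\ge S+1/\Delta$, and let
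$$\ell_1(z)=\sum_{i=1}^me^{-bi\Delta}\phi(z_i).$$
This loss is convex and vanishes at $0$. It is Lipschitz and smooth uniformly in $m$.

For $u\in[0,S]$, set
$$x_i=i\Delta-u,\qquad\zeta_i(u)=\Lambda e^u\Psi(x_i),\qquad Z_i(u)=\phi(\zeta_i(u)+3)-\phi(3).$$
Thus $Z_i=\zeta_i$ when $\zeta_i\ge-2$, and $Z_i=-\phi(3)\le-2$ when $\zeta_i\le-3$.

*Step 2: the angle.* With $p=\nabla\ell_1(Z(u))$, we have
$$\frac{Z_i'(u)}{\Lambda e^u}=\phi'(\zeta_i+3)\,\psi(x_i),\qquad e^{bu}p_i=\phi'(Z_i)\,e^{-bx_i}.$$
Both factors $\phi'$ lie in $[0,1]$. They equal $1$ for $x_i\in[\Delta,1/\Delta]$ and $0$ for $x_i\le-\Delta$. The $x_i$ form a grid of mesh $\Delta$ that covers $[\Delta,1/\Delta]$.

After multiplication by $\Delta$, the squared norms and the inner product of these two vectors are therefore Riemann sums, up to boundary and tail terms that vanish with $\Delta$. As $\Delta\to0$ they converge, uniformly in $u$, $S$ and $m$, to
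$$\int_0^\infty\psi^2=\frac{(b-1)^2}{2b},\qquad\int_0^\infty e^{-2bx}\,dx=\frac1{2b},\qquad\int_0^\infty\psi(x)e^{-bx}\,dx=-\frac{(b-1)^2}{2b(b+1)}.$$
The limiting cosine is $-\frac{b-1}{b+1}<-c$. We can thus fix $\Delta$, independently of $S$, so that
$$\langle Z',p\rangle\le-c\,\|Z'\|\|p\|,\qquad C^{-1}\le e^{-u}\|Z'\|\le C,\qquad C^{-1}\le e^{bu}\|p\|\le C.\tag{4}$$

*Step 3: alignment for $t\ge0$.* Choose $S$ so that, by (4), the curve has length at least $R+2$. Let $h(t)$ be its arc-length parameterization with $h(0)=Z(0)$. Extend it to $\mathbb R$ along the tangent lines at both ends.

We have $Z_i''=0$ if $x_i\le-\Delta$, and $|Z_i''|\le Ce^{2u}e^{-x_i}$ otherwise. Hence $\|h''\|\le\|Z''\|/\|Z'\|^2\le C$, and $h$ is 1-Lipschitz and $C$-smooth.

For $t\in[0,R+2]$, condition (1) follows from (4). For (2), note that $D^2\ell_1$ and $D^3\ell_1$ are diagonal. Within distance $1$ of $Z(u)$, their entries with $x_i\le-\Delta$ vanish, because $Z_i\le-2$. The other entries are at most $Ce^{-bu}\le C\|p\|$.

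*Step 4: alignment for $t<0$.* Here $h(t)=h(0)+th'(0)$. Write $p(t)=\nabla\ell_1(h(t))$.

If $h_i'(0)<0$, then $i\Delta\in[\Delta,x_0)$. So $h_i(t)\ge h_i(0)\ge2$ and $p_i(t)=p_i(0)$. If $h_i'(0)\ge0$, then $0\le p_i(t)\le p_i(0)$. Therefore
$$\langle h'(t),p(t)\rangle\le\langle h'(0),p(0)\rangle\le-c\|p(0)\|\le-c\|p(t)\|,$$
which gives (1). The index $i=1$ is of the first kind, so $\|p(t)\|\ge e^{-b\Delta}$, which gives (2).

*Step 5: conclusion.* Apply Lemma 5.2 with $\mathcal X=[-R-1,R+1]$ to obtain $g_1$ and (a). Since $2\le\|h(0)\|\le C$, the point $w^\star=-\sqrt2\,h(0)$ satisfies $g_1(0,w^\star)=0$. This proves (b).

For $t\in[0,R+1]$, some $x_i$ lies in $[1,2]$. For that index, $\phi(Z_i)\ge\zeta_i/2\ge e^u/C$. So $\ell_1(h(t))\ge e^{-(b-1)u}/C$, while $e^u\le C(1+t)$ by (4). For $t<0$, Step 4 gives $\ell_1(h(t))\ge\ell_1(h(0))$. As $b-1=1/a$, this proves (c). ∎

The next lemma quantifies the angle between past and future for a power weight, in the manner of Helson and Szegő (1960).

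**Lemma A.1.** *Let $0<\nu<1/2$ and $(1-\omega)^{-\nu}=\sum_{l\ge0}k_l\omega^l$, with $k_l=0$ for $l<0$. For real $\lambda_1,\dots,\lambda_J$, the sequence $q_j=\sum_{i=1}^J\lambda_ik_{j-i}$ satisfies $\|q_{\le J}\|\ge\cos(\pi\nu)\|q\|$.*

*Proof.* On the unit circle, let $L=\sum_i\lambda_i\omega^i$, $Q=(1-\omega)^{-\nu}L$ and $\tilde Q=(1-\bar\omega)^{-\nu}L$. Both $Q$ and $\tilde Q$ are square integrable, and $|Q|=|\tilde Q|$. The Fourier coefficients of $Q$ are the $q_j$, and those of $\tilde Q$ vanish after index $J$. Thus $|\langle Q,\tilde Q\rangle|\le\|q_{\le J}\|\|q\|$.

On the other hand, $Q\overline{\tilde Q}=|L|^2(1-\omega)^{-2\nu}$ has argument in $[-\pi\nu,\pi\nu]$. So $\mathrm{Re}\langle Q,\tilde Q\rangle\ge\cos(\pi\nu)\|q\|^2$. ∎

**Proof of Proposition 5.4.**

*The case $\gamma=1/2$.* Take $g_2(y,w')=y$, $v=(1,\dots,1)$, $\tau_N=1$ and
$$\ell_2(z)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{-\sum_i\lambda_i(z_i+3i)-\tfrac12\|\lambda\|^2\Big\}.$$
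This function is convex, 1-Lipschitz and 1-smooth, and it is negative at $0$. So (a) holds, and (b) is immediate.

The maximizer has the form $\lambda_i=(\beta-z_i-3i)_+$ for some $\beta\in\mathbb R$. Suppose that $|z_i|<1$ for all $i\ge j$. For $i>j$, we then have $\beta-z_i-3i<\lambda_j-1\le0$, so $\lambda_i=0$. The same applies to $z_{\le j}$. Hence $\ell_2(z)=\ell_2(z_{\le j})\ge-3N-2$, which is (c).

From now on $\gamma<1/2$. Let $\nu=1/2-\gamma$, so that $\cos(\pi\nu)=\sin(\pi\gamma)$.

*Step 1: the loss.* The coefficients in Lemma A.1 satisfy $k_0=1$, $k_l\ge0$ and $k_l=O(l^{\nu-1})$. So $A_0=(\sum_lk_l^2)^{1/2}$ is finite. Let $\mathbf k_i=(k_{j-i})_{j=1}^N$, and for a constant $B\ge1$ chosen in Step 3, let
$$\ell_2(z)=\log\sum_{i=1}^N\exp\big(-Bi-\langle\mathbf k_i,z\rangle\big).$$
This function is convex and $\ell_2(0)\le0$. Its gradient is $-\sum_i\lambda_i\mathbf k_i$, where $\lambda=\lambda(z)$ are the softmax weights. So it is $A_0$-Lipschitz.

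Let $v_j$ be the coefficient of $\omega^{N-j}$ in $(1-\omega)^{\nu-1}$. Since $(1-\omega)^{-\nu}(1-\omega)^{\nu-1}=(1-\omega)^{-1}$, we have $\langle\mathbf k_i,v\rangle=1$ for all $i$. Also $v_N=1$ and $\|v\|^2\le C\sum_{l=1}^Nl^{-2\nu}\le CN^{2\gamma}$. This proves (b).

For a unit vector $e$, let $X_e=\langle\mathbf k_I,e\rangle$ with $I\sim\lambda(z)$. Then $|X_e|\le A_0$. As the $\mathbf k_i$ have nonnegative entries, $\mathbb E|X_e|\le\|\nabla\ell_2(z)\|$. Up to sign, $D^2\ell_2$ and $D^3\ell_2$ are joint central moments of such variables, so their norms are at most $C\|\nabla\ell_2(z)\|$.

Moving $z$ by at most $1$ multiplies each weight, and hence each coordinate of the gradient, by at most $e^{2A_0}$. So $\ell_2$ is $C$-smooth, its gradient never vanishes, and (2) holds for any base model $h$.

*Step 2: the base model.* Take $r$, $\tau$ and $\chi$ as in (3). Let
$$\rho_j(y)^2=\sum_{i\ge j}\big(|y_i|-\tau/\sqrt N\big)_+^2,\qquad\rho_{N+1}=0.$$
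Each $\rho_j$ is the distance to a closed convex set. Set $\chi_1=1$ and $\chi_j=\chi(\rho_{j-1})$ for $j\ge2$, and define $\Gamma(y)=(\chi_jy_j)_{j=1}^N$.

We have $D\Gamma=\mathrm{diag}(\chi_j)+E$, where row $j$ of $E$ is $y_j\nabla\chi_j^\top$. This row vanishes unless $j\ge2$ and $\tau\le\rho_{j-1}\le r$. For such $j$,
$$y_j^2\le2(\rho_j^2-\rho_{j+1}^2)+\frac{2\tau^2}N,\qquad\|\nabla\chi_j\|^2\le\frac{r^2}{\max(\rho_j^2,\tau^2)}.$$
Summing over the rows gives
$$\|E\|^2\le2r^2\int_0^{r^2}\frac{du}{\max(u,\tau^2)}+2r^2=4r^2+8r\le12r.$$
Hence $h=\Gamma/(1+\sqrt{12r})$ is 1-Lipschitz.

The Jacobian $D\Gamma$ is locally Lipschitz, and almost everywhere
$$D^2\Gamma_j[e,e']=e_jD\chi_j[e']+e_j'D\chi_j[e]+y_jD^2\chi_j[e,e'].$$
The derivatives of $\chi_j$ are bounded in terms of $r$. The last term occurs only when $\rho_{j-1}\le r$, and the sum of $y_j^2$ over these indices is at most $(r+\tau)^2\le4$. So $h$ is $C$-smooth, uniformly in $N$.

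*Step 3: alignment.* Fix $y$, and let $q=-\nabla\ell_2(h(y))=\sum_i\lambda_i\mathbf k_i$. Let $J$ be the largest index with $\chi_J=1$. By monotonicity, $\chi_j=1$ for all $j\le J$.

If $J<N$, then $\rho_J<r$, so $\|h(y)_{\ge J}\|\le2$. Consequently $\lambda_i\le e^{4A_0-B(i-J)}\lambda_J$ for $i>J$. Choose $B$ so that $A_0e^{4A_0}/(e^B-1)\le r$. Then, whether or not $J<N$,
$$\Big\|\sum_{i>J}\lambda_i\mathbf k_i\Big\|\le r\lambda_J\le r\,q_J\le r\|q_{\le J}\|.$$
The vector $\sum_{i\le J}\lambda_i\mathbf k_i$ has the same first $J$ coordinates as $q$. It is a truncation of the sequence in Lemma A.1. Thus $\|q\|\le\big(1/\sin(\pi\gamma)+r\big)\|q_{\le J}\|$, and
$$\frac{\|Dh(y)^\top q\|}{\|q\|}\ge\frac{\big(1/\sin(\pi\gamma)+r\big)^{-1}-\sqrt{12r}}{1+\sqrt{12r}}.$$
For $r$ small in terms of $c$ and $\gamma$, the right side is at least $c$.

*Step 4: conclusion.* Lemma 5.2 with $\mathcal X=\mathbb R^N$ gives $g_2$ and (a). Let $\tau_N$ be the smaller of $\tau/\sqrt N$ and the tube radius in that lemma.

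Under the hypothesis of (c), $f_2(y,w')=\ell_2(h(y))$. Moreover $\rho_i(y)=\rho_i(y_{\le j})$ for all $i$, and $\rho_i(y)=0$ for $i\ge j$. Thus $h(y)=h(y_{\le j})$. Finally, $\ell_2(h(y))\ge-BN-h_N(y)\ge-BN-1$. ∎

### A.2. Proofs of the lower bounds

We use the spherical cap bound (Ball, 1997). If $e$ is uniform on the unit sphere of a $d'$-dimensional subspace and $\|\omega\|\le R$, then
$$\mathbb P(|\langle e,\omega\rangle|\ge x)\le2e^{-d'x^2/(2R^2)}.\tag{5}$$
Replacing parameters $w$ by $U^\top\omega$, where $U$ has orthonormal columns, preserves the kernel and all constants. If the singular values of a model lie in a fixed positive interval whose endpoints have ratio at most $\kappa$, then rescaling the outputs gives Assumption 3.1 without changing $f$.

**Proof of Theorem 4.1.** Since $\kappa>\sqrt3$ and $a<a_\kappa$, we can choose $c$ with
$$\frac{2\kappa}{1+\kappa^2}<c\le\frac{\sqrt3}2,\qquad1+2a<\frac1c.\tag{6}$$
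The first inequality is equivalent to $\sqrt{(1+s)/(1-s)}<\kappa$. For small $\delta$, Proposition 5.3 therefore gives a problem in $\mathcal P_{\rm reg}(\kappa,M)$, with $M$ independent of $R$.

Write $\theta=(t,\omega)\in\mathbb R\times\mathbb R^{d-1}$. Let $f(\theta)=f_1(t,U^\top\omega)$, where $U$ is uniformly random with $m$ orthonormal columns.

Run the algorithm on $\bar f(\theta)=f_1(t,0)$. Its queries are independent of $U$. By (5), the probability that one of the first $T$ has $\|U^\top\omega\|\ge\tau$ is at most $2Tm\,e^{-(d-1)\tau^2/(2mR^2)}$. For $T\le e^{c_Rd}$, $c_R=\tau^2/(4mR^2)$ and large $d$, this is below $0.1$.

Outside this event, $f=\bar f$ near each of these queries, so the runs on $f$ and $\bar f$ coincide. Proposition 5.3(c) concludes the proof. ∎

**Proof of Theorem 4.2.**

*Step 1: parameters.* We choose $c$, $a$ and $\gamma$ that satisfy the hypotheses of Propositions 5.3 and 5.4, together with
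$$\alpha\,(1+2\gamma)\le1+2a.\tag{7}$$

In case 2, take $\gamma=1/2$, then $a\in(0,a_\kappa)$ with $2\alpha\le1+2a$, and then $c$ as in (6).

Case 1 follows from case 2 when $\kappa\le5/2$, because then $\kappa-\kappa^{-1}<8/\pi$. For $\kappa>5/2$, take $c=2/\kappa$ and put $x=2c/\pi$, so that $\alpha=(1-x)/c$. We have $\arcsin c\le c+(\frac\pi2-1)c^3\le c+\frac2\pi c^2$, and therefore
$$\alpha\Big(1+\frac2\pi\arcsin c\Big)\le\frac{(1-x)(1+x+x^2)}c<\frac1c.$$
So (7) holds for $\gamma$ slightly above $\arcsin(c)/\pi$ and $1+2a$ slightly below $1/c$.

*Step 2: the problem.* Let $N=\lfloor c_2\varepsilon^{-\alpha}\rfloor$, where $c_2\in(0,1]$ is chosen in Step 3. Take $\varepsilon<1$ small enough that $N\ge2$, and let $\mu=\sqrt{\varepsilon/N}$. Define
$$\ell(z,z')=\ell_1(z)+\mu^2\phi\big(\ell_2(z'/\mu)\big),$$
$$g(t,y,w,w')=\Big(g_1(t,w),\ \ \mu\,g_2(y/\mu,w'/\mu)-\delta t\,\frac v{\|v\|}\Big).$$
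The loss is nonnegative, convex, $C$-Lipschitz and $C$-smooth. By Proposition 5.4(b), $\ell\circ g=F_1+F_2$, where
$$F_1=f_1(t,w),\qquad F_2=\mu^2\phi\Big(f_2(y/\mu,w'/\mu)+\frac{\delta t}{\mu\|v\|}\Big).$$
The term $F_2$ has the form $\mu^2\tilde F(\cdot/\mu)$, where $\tilde F$ is $C$-Lipschitz and $C$-smooth. Thus $F_1$ and $F_2$ are $C$-smooth, and $\|\nabla F_2\|\le C_3\mu$ for a constant $C_3$. Both vanish at $(0,0,w^\star,0)$. So Assumption 3.2 holds.

The Jacobian of $g$ is within $\delta$ of the block-diagonal matrix with blocks $Dg_1$ and $Dg_2$.

- In case 1, its singular values are within $2\delta$ of $[\sqrt{1-s},\sqrt2]$. The ratio of these endpoints is $\sqrt{2(1+s)}/c<2/c=\kappa$.
- In case 2, $g_2(y,w')=y$. So $g$ is $C$-smooth, and its singular values are within $2\delta$ of $[\sqrt{1-s},\sqrt{1+s}]$. The ratio is below $\kappa$ by (6).

For a small fixed $\delta$, the problem thus belongs to the required class, with $M$ independent of $\varepsilon$ and $R$.

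*Step 3: the objective is large until the chain is finished.* For $1\le j\le N$, let $O_j$ be the open set defined by
$$|t|<R+1,\qquad\|w\|<\tau,\qquad\|w'\|<\mu\tau_N,\qquad|y_i|<\mu\tau_N\ \text{ for all }i\ge j.$$
On $O_j$, both $F_1$ and $F_2$ are unchanged when $(t,y,w,w')$ is replaced by $(t,y_{\le j},0,0)$.

We claim that $F_1+F_2>\varepsilon$ on $O_j$. By Proposition 5.3(c), there is $c_1>0$ such that, for small $\varepsilon$, $F_1>\varepsilon$ whenever $t\le c_1\varepsilon^{-a}$. Suppose instead that $t>c_1\varepsilon^{-a}$. By (7), $N^{1/2+\gamma}\le\sqrt{c_2}\,\varepsilon^{-1/2-a}$. Using $\phi(x)\ge x-1$ and Proposition 5.4(b,c),
$$F_2\ge\frac{\delta\mu t}{\|v\|}-\mu^2(CN+1)\ge\Big(\frac{\delta c_1}{C\sqrt{c_2}}-C-1\Big)\varepsilon.$$
This exceeds $\varepsilon$ for a small enough constant $c_2$, which proves the claim.

*Step 4: the oracles.* Let $U$ be uniformly random with orthonormal columns $U_1,\dots,U_{n_0}\in\mathbb R^{d-1}$, where $n_0=2N+m$. Set $\theta=(t,\omega)$ and $(y,w,w')=U^\top\omega$, so that the first $N$ columns carry $y$. We now regard $F_1$ and $F_2$ as functions of $\theta$.

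At query $i$, the noisy oracle returns $\nabla F_1+(\xi_i/q)\nabla F_2$. Here the $\xi_i$ are independent Bernoulli variables with mean $q=C_3^2\mu^2/\sigma^2$, and $q\le1$ for small $\varepsilon$. This oracle is unbiased and has variance at most $\sigma^2$. For it, we set $T=\lfloor N/(20q)\rfloor$. For the exact oracle, we set $\xi_i=1$ and $T=N$.

Let $j_i=1+\sum_{i'<i}\xi_{i'}$. By Markov's inequality, $j_T\le N$ with probability at least $0.95$. Condition on such a sequence $(\xi_i)$ and on the randomness of the algorithm.

*Step 5: comparison with a reference run.* In the reference run, answer query $i$ as the oracle would, but for the functions $F_1$ and $F_2$ precomposed with $(t,y,w,w')\mapsto(t,y_{\le j_i},0,0)$. If the algorithm is undefined on a transcript, let it query $0$.

An answer with $\xi_i=0$ involves no column of $U$. An answer with $\xi_i=1$ involves only $U_1,\dots,U_{j_i}$. By induction, the $i$-th reference query $(t_i,\omega_i)$ is a function of $U_1,\dots,U_{j_i-1}$. Given these columns, each other column is uniform on the unit sphere of their orthogonal complement.

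Let $\tau'=\min(\tau,\mu\tau_N)/\sqrt{n_0}$. By (5), the event
$$|\langle U_l,\omega_i\rangle|<\tau'\quad\text{for all }i\le T\text{ and all }l\ge j_i$$
fails with probability at most $2Tn_0\,e^{-(d-1-n_0)\tau'^2/(2R^2)}$. This is below $0.05$ for large $d$.

On this event, the $i$-th reference query lies in $O_{j_i}$. There the true and truncated functions agree on a neighborhood, so by induction the true and reference runs coincide. By Step 3, all $T$ queries have $f>\varepsilon$.

Finally, $T\ge c_0\varepsilon^{-\alpha}$ in the exact case. In the noisy case, $T=\lfloor\sigma^2N^2/(20C_3^2\varepsilon)\rfloor\ge c_0\sigma^2\varepsilon^{-1-2\alpha}$ for small $\varepsilon$. ∎

### A.3. Proofs of the upper bounds

Assumptions 3.1 and 3.2 give $f(0)\le M^3/2$ and $\|g(0)-g(\theta^\star)\|\le\kappa M$.

**Lemma A.2.** *Let $r(\theta)=\|g(\theta)-g(\theta^\star)\|$. Wherever $f>0$,*
$$f\le r\,\|\nabla f\|\qquad\text{and}\qquad-\langle\nabla r,\nabla f\rangle\le a_\kappa\,r\,\|\nabla f\|^2/f.$$

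*Proof.* Let $p=\nabla\ell(g(\theta))$ and $e=(g(\theta)-g(\theta^\star))/r$. Convexity gives $\langle e,p\rangle\ge f/r$. Since $\|\nabla f\|^2=\langle p,Kp\rangle\ge\|p\|^2$, the first claim follows.

From $(K-I)(\kappa^2I-K)\succeq0$ we obtain Kantorovich's inequality,
$$(1+\kappa^2)\langle p,Kp\rangle\ge\|Kp\|^2+\kappa^2\|p\|^2\ge2\kappa\|Kp\|\|p\|.$$
Cauchy–Schwarz applied to $Kp$ and $(I-2ee^\top)p$ then gives
$$-\langle e,Kp\rangle\langle e,p\rangle\le\tfrac12\big(\|Kp\|\|p\|-\langle p,Kp\rangle\big)\le a_\kappa\|\nabla f\|^2.$$
As $\langle\nabla r,\nabla f\rangle=\langle e,Kp\rangle$, dividing by $\langle e,p\rangle$ proves the second claim. ∎

**Proof of Proposition 4.3.** It suffices to reach precision $2\varepsilon$, for $\varepsilon<\min(f(0),1/2)$. Choose $\delta\in(0,1/6]$ such that
$$a'=\frac{a_\kappa+3\kappa\delta}{1-3\delta}<a.$$
Run $T$ steps of $\theta_{t+1}=\theta_t-\eta G_t$ with $\eta=\delta/M$. Here $G_t=\nabla f(\theta_t)+X_t$ is the average of $1+\lfloor10T\sigma^2/(M\varepsilon)\rfloor$ oracle answers, and GD is the case $\sigma=0$. By Markov's inequality, $\sum_{t<T}\|X_t\|^2\le M\varepsilon$ with probability at least $0.9$. We work on this event.

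Interpolate the iterates linearly, so that $\dot\theta(u)=-G_t$ for $u\in(\eta t,\eta(t+1))$. Let $E=G_t-\nabla f(\theta(u))$. Smoothness gives $\|E\|\le\|X_t\|+\delta(\|\nabla f\|+\|E\|)$. Hence $\|E\|\le2\|X_t\|+2\delta\|\nabla f\|$, and
$$\|\nabla f\|\,\|E\|\le3\delta\|\nabla f\|^2+\|X_t\|^2/\delta.\tag{8}$$

Consider times $u$ up to the first time at which $f(\theta(u))=\varepsilon$. Let $I(u)=\int_0^u\|\nabla f\|^2/f$. By Lemma A.2 and $\|\nabla r\|\le\kappa$,
$$\frac d{du}\log f\le\frac{-\|\nabla f\|^2+\|\nabla f\|\|E\|}f,\qquad\frac d{du}\log r\le\frac{a_\kappa\|\nabla f\|^2+\kappa\|\nabla f\|\|E\|}f.$$
Integrate these inequalities, using (8) and $\eta\sum_t\|X_t\|^2/(\delta\varepsilon)\le1$. This gives
$$(1-3\delta)I\le\log(f(0)/\varepsilon)+1,\qquad\log r\le\log(\kappa M)+(a_\kappa+3\kappa\delta)I+\kappa.$$
Thus $I\le C\log(1/\varepsilon)$ and $r\le C\varepsilon^{-a'}$.

By Lemma A.2, $I'\ge\varepsilon/r^2$. So the level $\varepsilon$ is reached before time $\eta T$ if $T=\lceil C\varepsilon^{-1-2a'}\log(1/\varepsilon)\rceil$. By (8), $f$ then increases by at most $\eta\|X_t\|^2/\delta\le\varepsilon$ until the next iterate. This proves both bounds on the number of gradients.

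Up to the hitting time, the path has length at most
$$2\int\|\nabla f\|+2\eta\sum_t\|X_t\|\le2I\max r+2\eta\sqrt{TM\varepsilon}=O(\varepsilon^{-a}).$$
The last step has length $O(1)$, because $\|\nabla f\|^2\le2Mf$ and $f\le f(0)+\varepsilon$ along the path. ∎

**Proof of Proposition 4.4.** For $k\ge0$, let $\varepsilon_k=2^{-k-1}M^3$ and $\lambda_k=\varepsilon_k/(2\kappa^2M^2)$. Define
$$\ell^{(k)}(z)=\ell(z)+\tfrac{\lambda_k}2\|z-g(0)\|^2,\qquad f^{(k)}=\ell^{(k)}\circ g.$$
The function $\ell^{(k)}$ is nonnegative, $2M$-smooth and $\lambda_k$-strongly convex. Its minimum is at most $f^{(k)}(\theta^\star)\le\varepsilon_k/4$.

At any $\theta$ with $f^{(k)}(\theta)\le M^3/2$, we have $\|\nabla\ell^{(k)}(g(\theta))\|\le2M^2$. Since $g$ is $\kappa$-Lipschitz and $M$-smooth, it follows that for all $x$,
$$f^{(k)}(\theta+x)\le f^{(k)}(\theta)+\langle\nabla f^{(k)}(\theta),x\rangle+\tfrac L2\|x\|^2,\qquad L=2M^3+2M\kappa^2.$$

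Stage $k$ starts with $f^{(k)}\le\varepsilon_k$ and runs GD with step $1/L$ until $f^{(k)}\le\varepsilon_k/2$. The starting condition holds for $k=0$. It passes to the next stage because $f^{(k+1)}\le f^{(k)}$.

During stage $k$, uniform conditioning and strong convexity give
$$\|\nabla f^{(k)}\|^2\ge2\lambda_k\cdot\frac{\varepsilon_k}4=\frac{\varepsilon_k^2}{4\kappa^2M^2}.$$
Each step has length $\|\nabla f^{(k)}\|/L$ and lowers $f^{(k)}$ by at least $\|\nabla f^{(k)}\|^2/(2L)$. The total decrease is at most $\varepsilon_k$. So the stage has at most $8L\kappa^2M^2/\varepsilon_k$ steps and total length at most $4\kappa M$. Since $f\le f^{(k)}$, summing over the stages with $\varepsilon_k>\varepsilon$ proves the proposition. ∎
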